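# Short Proofs of the Guarantees for Data Utility Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Data utility learning estimates the Shapley value (SV) and the Least core (LC) from a mixture of measured and predicted utilities. Wang, Yang and Jia (2021) bound the resulting errors. We give a short, self-contained proof of their main guarantee, for permutation sampling. It consists of one comparison of densities and one exponential moment, and it saves a logarithmic factor. We also simplify their other two theorems: counting sparse allocations replaces Rademacher complexity in the LC guarantee, and Cauchy–Schwarz replaces the eigenvalue computation in the worst-case SV bound. Where the printed statements go beyond what we prove, we show that they need qualification.

## 1 Introduction

Valuing training data through a cooperative game requires the utilities of many data subsets, and each utility costs a training run. Wang, Yang and Jia (2021), henceforth WYJ, measure some of these utilities and predict the others. Their main result (Theorem 1) says that, for smoothly distributed prediction errors, permutation sampling keeps its sample complexity and incurs one explicit additive error. Their Theorem 2 treats the LC, and their Theorem 3 treats worst-case errors in the SV.

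In this work we reprove the three results under the same numbering, using no lemma of WYJ and no concentration or generalization theorem. Each of our statements contains the bound that the corresponding original argument delivers. The printed Theorem 1 also admits stronger readings, and the printed Theorem 2 claims more than its proof gives. We refute those readings and determine the noise levels at which that claim holds.

## 2 Background and Related Work

Let $N=\{1,\dots,n\}$, $n\ge2$, be the dataset and $v:2^N\to[0,1]$ its utility function. This normalization is implicit in WYJ's proofs. For a permutation $\pi$, let $P_i^\pi$ be the set of points preceding $i$. For any set function $w$, put
$$X_i^\pi(w)=w(P_i^\pi\cup\{i\})-w(P_i^\pi),\qquad \phi(w)=\mathbb E_\pi X^\pi(w), \tag{1}$$
with $\pi$ uniform. The SV is $\phi(v)$. Telescoping gives $\sum_iX_i^\pi(w)=w(N)-w(\emptyset)$.

For $\psi\in\mathbb R^n$, write $\psi(S)=\sum_{i\in S}\psi_i$. The LC consists of the solutions of
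$$\min_{\psi\in K,\ e}\ e\quad\text{s.t.}\quad \psi(S)+e\ge v(S)\ \text{ for all }S\subseteq N, \tag{2}$$
and $e^\star$ denotes the optimal value. Here $K$ is any nonempty polytope of vectors with $\psi(N)=v(N)$ and $\|\psi\|_1\le3$.

WYJ's proof uses $\|\psi\|_1=v(N)$, that is, nonnegative allocations. These form one choice of $K$. The largest choice of $K$ gives the unrestricted LC. Indeed, the negative coordinates of an unrestricted solution sum to at least $-e^\star\ge-1$, so its norm is at most $3$ (compare Balkanski et al., 2017, Lemma 2).

Permutation sampling (Castro et al., 2009) is usually analyzed by Hoeffding's inequality and a union bound (Jia et al., 2019). WYJ add a smooth-noise argument adapted from Yan et al. (2020). Li et al. (2026) already remove the union bound for other SV estimators, using a vector concentration theorem. We use Hölder's inequality instead, a standard device for dependent sums in the spirit of Hoeffding (1963, Section 5).

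The logarithmic sample bounds for the core and LC in Balkanski et al. (2017), Yan and Procaccia (2021) and WYJ rest on Rademacher complexity. Our replacement adapts Maurey's sampling argument (Pisier, 1981), as used for voting classifiers by Schapire et al. (1998). The elementary perturbation step for the linear program also appears in Harris et al. (2026, Corollary 3.2).

For the worst-case bound, the orthogonal viewpoint goes back to Kleinberg and Weiss (1986). The weights we obtain are those of the SV difference formula in Jia et al. (2019).

## 3 Data Valuation with Hybrid Utility Samples

Let $\hat v$ be the learned utility function and $\xi=\hat v-v$ its error. In both estimators, a fixed set $J$ of sample indices uses $\hat v$, and $\gamma$ is the fraction of indices in $J$. The other samples are *clean*.

**Permutation sampling for the SV.** Draw independent uniform permutations $\pi_1,\dots,\pi_T$ and return
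$$\hat\phi=\frac1T\sum_{j\notin J}X^{\pi_j}(v)+\frac1T\sum_{j\in J}X^{\pi_j}(\hat v). \tag{3}$$

**Monte Carlo for the LC.** Draw $S_1,\dots,S_m$ independently from a distribution $\mathcal D$. The model $\hat v$ may depend on the clean samples, but is independent of $(S_j)_{j\in J}$. Set $y_j=\hat v(S_j)$ for $j\in J$ and $y_j=v(S_j)$ otherwise. Return any solution of
$$\min_{\psi\in K,\ e}\ e\quad\text{s.t.}\quad\psi(S_j)+e\ge y_j,\quad j=1,\dots,m. \tag{4}$$

## 4 Theoretical Analysis

We state the two sampling guarantees here and prove them in Appendices C and D. The worst-case bound is in Appendix B.

As in WYJ's proof, call the noise *smooth* if, given $\|\xi\|_1=r$, the vector $(|\xi(S)|)_{S\subseteq N}$ has a density between $\kappa_0(r)>0$ and $\kappa_1(r)$ on the simplex $\{x\ge0:\|x\|_1=r\}$. Density bounds for $\xi$ on the $\ell_1$ sphere imply this with the same ratio.

**Theorem 1.** *Let the noise be smooth, and put $c=2^{1-n}\,\mathbb E_r[r\kappa_1(r)/\kappa_0(r)]$. Let $W\ge\mathbb E_\pi\|X^\pi(v)\|_2^2$, $0<\varepsilon\le2W$ and $0<\delta<1$. If $T\ge4nW\varepsilon^{-2}\log(2/\delta)$, then*
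$$\Pr_{\pi_1,\dots,\pi_T}\Big[\mathbb E_\xi\|\hat\phi-\phi(v)\|_1\le\varepsilon+\gamma cn\Big]\ge1-\delta, \tag{5}$$
*where $\mathbb E_\xi$ integrates over the noise law with the permutations held fixed.*

Inequality (5) is the conclusion of WYJ's proof (the end of their Appendix C). The choice $W=n$ is always allowed, so $4n^2\varepsilon^{-2}\log(2/\delta)$ permutations suffice, compared with their $O(n^2\varepsilon^{-2}\log(n/\delta))$. Nothing is lost by assuming $\varepsilon\le2n$, because the sampling error never exceeds $2n$.

For monotone $v$, the marginal contributions are nonnegative and sum to at most $1$, so $W=1$ is allowed. The same rate then bounds even the number of utility evaluations.

For the LC, call $\psi$ an *$(\varepsilon,\delta)$-approximate LC* if
$$\Pr_{S\sim\mathcal D}[\psi(S)+e^\star+\varepsilon\ge v(S)]\ge1-\delta .$$

**Theorem 2.** *Let $\varepsilon,\delta,\Delta\in(0,1)$ and $\sigma\ge0$. Suppose that, for each $S$, we have $|\xi(S)|\le\varepsilon\sigma v(S)$ with probability at least $1-\mu$. Put $m_0=3600\log(2n/\Delta)/(\varepsilon\delta)^2$. Each of the following holds with probability at least $1-\Delta-|J|\mu$.*

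*(a) If $m\ge m_0$, every solution of (4) is an $(\varepsilon(1+\sigma),\ \delta+\gamma\sigma)$-approximate LC.*

*(b) If $\sigma<1$ and $m\ge m_0/(1-\sigma)^4$, every solution of (4) is an $(\varepsilon(1+\gamma\sigma),\ \delta)$-approximate LC.*

WYJ's sample bound has an additional factor $\tau^2$, where $\tau\ge\max_Sv(S)/\min_{S\ne\emptyset}v(S)$. They print the pair $(\varepsilon(1+\gamma\sigma),\delta+\gamma\sigma)$. Their argument yields the pair in (a), because it bounds the optimum of (4) only by $e^\star+\varepsilon\sigma$. Part (b) proves and strengthens the printed claim for every fixed $\sigma<1$. We show next that the claim fails for $\sigma\ge1$.

## 5 Evaluation

We test the stronger readings of the printed statements on explicit games. The proofs of our theorems do not use this section.

**Averaging over the noise is necessary in (5).** Take $v=0$, $\gamma>0$ and independent standard Laplace errors $\xi(S)$. Then $\kappa_0=\kappa_1$ and $c=2$. By telescoping, $\|\hat\phi\|_1\ge\gamma|\xi(N)-\xi(\emptyset)|$. The right side exceeds $\varepsilon+2\gamma n$ with a positive probability that does not depend on $T$. For small $\delta$, no sample size therefore gives the bound with probability $1-\delta$ jointly over permutations and noise.

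**Smoothness on an arbitrary support is insufficient.** Take $v=0$ and let $\xi$ be the indicator of the coalition $N$. This point mass is uniform on its support and has $c=2^{1-n}$, yet the error is $\gamma$.

**For general games, the printed SV rate must count permutations.** Take $n$ even, $v(S)=|S|\bmod2$ and $\gamma=0$. Then $\phi(v)=0$, and each $\hat\phi_i$ averages $T$ independent uniform signs. Its second moment is $1/T$ and its fourth is at most $3/T^2$, so Hölder's inequality gives $\mathbb E|\hat\phi_i|\ge1/\sqrt{3T}$. Since $\mathbb E\|\hat\phi\|_1^2\le n^2/T$, the Paley–Zygmund inequality gives
$$\Pr\big[\|\hat\phi\|_1\ge n/\sqrt{12T}\big]\ge1/12 .$$
Thus $\delta<1/12$ requires $T\ge n^2/(12\varepsilon^2)$ permutations, each comprising $n$ utility samples. The dependence on $n$ and $\varepsilon$ in Theorem 1 is optimal for this estimator when $W=n$.

**The printed LC bound fails for $\sigma>1$.** Choose $n$ with $\sigma(1-1/n)>1$, and take $\varepsilon\le1/(n\sigma)$. Let $v=1$ on nonempty sets and $v(\emptyset)=0$, so that $e^\star=1-1/n$. Let $\mathcal D$ be uniform on singletons. Set $\hat v(\{i\})=1+\varepsilon\sigma$ for $i<n$, and $\hat v=v$ elsewhere.

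For fixed $\gamma>0$ and $m\to\infty$, every singleton occurs among the predicted samples with probability tending to one. Summing their constraints shows that the unique solution of (4) has
$$\psi_n=1/n-\varepsilon\sigma(1-1/n)\ge0.$$
The coalition $\{n\}$ has probability $1/n$ and excess $v(\{n\})-\psi_n=e^\star+\varepsilon\sigma(1-1/n)$. This contradicts the printed bound when $\gamma$ and $\delta$ are small.

**It also fails at $\sigma=1$, and cannot hold uniformly as $\sigma\uparrow1$.** Use players $a,b,1,\dots,n-2$. Let $v=1$ on $N$, $\{a\}$, $N\setminus\{a\}$ and the pairs $\{b,i\}$ for $1\le i\le n-2$. Let $v=1/2$ on the other nonempty sets and $v(\emptyset)=0$. Then $e^\star=1/2$, attained at $\psi_a=\psi_b=1/2$.

Give $\{a\}$ and $N\setminus\{a\}$ probability $0.495$ each, and spread the remaining $0.01$ evenly over the pairs. Set $\hat v=1+\varepsilon\sigma$ on the two heavy sets and $\hat v=v$ elsewhere. Take $\varepsilon=1/4$, $\delta=0.005$, $m=\lceil C\log n\rceil$ for any constant $C>0$, $\gamma=10/m$ and $\sigma\in[1-1/m,1]$.

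For large $n$, with probability at least $0.99$, both heavy sets occur among the predicted samples and the number $s$ of distinct sampled pairs lies in $[2,m/50]$. The optimum of (4) is then $1/2+\varepsilon\sigma$. It is attained by
$$\psi_a=\frac12,\qquad\psi_b=\frac12-\frac{\varepsilon\sigma s}{s-1},\qquad\psi_i=\frac{\varepsilon\sigma}{s-1}\,\mathbf 1[\{b,i\}\text{ was sampled}].$$
Every unsampled pair has excess $e^\star+\varepsilon\sigma s/(s-1)>e^\star+\varepsilon(1+\gamma)$. These pairs have total probability $0.01-o(1)>\delta+\gamma\sigma$, so this optimal solution violates the printed bound.

## 6 Conclusion

The guarantees for data utility learning follow from elementary inequalities. The shorter arguments also remove a logarithm from the SV sample size, remove the utility ratio $\tau$ from the LC sample size, and give the exact constant in the worst-case bound.

## A Comparison with the Earlier Proofs

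WYJ's are the only earlier proofs of these hybrid guarantees that we know.

For Theorem 1 we keep their split into prediction error and sampling error. They bound the prediction error by selecting the coalitions with the largest and smallest expected errors, and linking them through two changes of measure and an averaging step. One comparison with the uniform density makes that construction unnecessary. They bound the sampling error by citing Hoeffding's inequality and taking a union bound. We prove a stronger bound directly.

For Theorem 2 they introduce rescaled feature vectors and a hinge loss, cite a Rademacher generalization theorem, and convert the loss back into a probability. The cited theorem itself needs symmetrization, bounded differences, contraction and Massart's lemma. Lemma 4 replaces this chain with Chebyshev's inequality, Markov's inequality and a finite union bound.

For Theorem 3 they compute the entries and both eigenvalues of a Gram matrix, treating $p=0$ and $p\ge1$ separately. Testing against a vector with zero sum reduces this to two one-line identities.

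## B Worst-case Result for SV Estimation

**Theorem 3.** *Let $0\le p\le(n-2)/2$ be an integer. Suppose $\tilde v(S)=v(S)$ whenever $|S|\le p$ or $|S|\ge n-p$. Then*
$$\|\phi(v)-\phi(\tilde v)\|_2^2\le A_p\|v-\tilde v\|_2^2,\qquad A_p=\frac1{(n-1)^2}\sum_{j=p}^{n-2-p}\binom{n-2}{j}^{-1}\le\frac{p+3}{(n-1)^2\binom{n-2}{p}},$$
*and $A_p$ is best possible. With no clean samples ($p=-1$), the bound holds with constant $2/n$.*

For larger $p$ we have $\tilde v=v$. For $0\le p\le\log n$, the inequality $\binom{n-2}p\ge((n-2)/p)^p$ gives
$$\sqrt{A_p}=O\big(\sqrt{p+3}\;p^{p/2}\,n^{-1-p/2}\big),\qquad 0^0=1.$$
This is WYJ's rate $\tilde O(n^{-1-p/2})$. Their calculation also absorbs $p^{p/2}$ into $\tilde O$, and the exact formula shows that a factor $\sqrt{p!}$ is unavoidable.

### B.1 Proof

Put $x=v-\tilde v$. The coordinates of $\phi(x)$ sum to $x(N)-x(\emptyset)=0$. It therefore suffices to bound $\langle u,\phi(x)\rangle$ for unit vectors $u$ with $u(N)=0$. By (1), if $|S|=k$ and $0<k<n$, the coefficient of $x(S)$ in this inner product is
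$$\frac{(k-1)!\,(n-k)!}{n!}\,u(S)-\frac{k!\,(n-k-1)!}{n!}\,u(N\setminus S)=\frac{u(S)}{(n-1)\binom{n-2}{k-1}}.$$
Moreover,
$$\sum_{|S|=k}u(S)^2=-\sum_{|S|=k}u(S)\,u(N\setminus S)=-\binom{n-2}{k-1}\sum_{i\ne j}u_iu_j=\binom{n-2}{k-1}.$$
So the squared coefficients with $p<k<n-p$ sum to $A_p$. Cauchy–Schwarz gives the bound, with equality when $x$ is proportional to these coefficients.

In the sum defining $A_p$, the end terms equal $\binom{n-2}p^{-1}$. There are at most $n-2-p$ other terms, each at most $(p+1)/(n-2-p)$ times an end term. This gives the estimate for $A_p$.

For $p=-1$, the values at $\emptyset$ and $N$ add a constant vector to $\phi(x)$. It is orthogonal to the rest and has squared norm $(x(N)-x(\emptyset))^2/n\le\frac2n(x(N)^2+x(\emptyset)^2)$. Since $A_0\le1/(n-1)\le2/n$, the claim follows. ∎

## C Proof of Theorem 1

By linearity,
$$\hat\phi-\phi(v)=Z+\frac1T\sum_{j\in J}X^{\pi_j}(\xi),\qquad Z=\frac1T\sum_{j=1}^TX^{\pi_j}(v)-\phi(v).$$

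**Prediction error.** Given $r$, the density of $|\xi|$ integrates to one, so $\kappa_0(r)$ is at most the uniform density on the simplex. The law of $|\xi|$ is therefore at most $\kappa_1(r)/\kappa_0(r)$ times the uniform law, under which every coordinate has mean $r/2^n$. Hence $\mathbb E|\xi(S)|\le c/2$ for every $S$. Each of the $n$ coordinates of $X^\pi(\xi)$ is a difference of two values of $\xi$, so
$$\mathbb E_\xi\|\hat\phi-\phi(v)\|_1\le\|Z\|_1+\gamma cn .$$

**Sampling error.** Put $w_i=\mathbb E_\pi[X_i^\pi(v)^2]$ and $\lambda=\varepsilon/(2W)\le1$. The inequality $\exp(x)\le1+x+x^2$ on $[-1,1]$ gives
$$\mathbb E\exp(\pm\lambda X_i^\pi(v))\le\exp(\pm\lambda\phi_i(v)+\lambda^2w_i).$$
Multiplying over the $T$ permutations and adding the two signs gives $\mathbb E\exp(\lambda T|Z_i|)\le2\exp(\lambda^2Tw_i)$. By the inequalities of Markov and Hölder, and since $\sum_iw_i\le W$,
$$\Pr[\|Z\|_1>\varepsilon]\le\exp\Big(-\frac{\lambda T\varepsilon}n\Big)\prod_{i=1}^n\big(\mathbb E\exp(\lambda T|Z_i|)\big)^{1/n}\le2\exp\Big(-\frac{T\varepsilon^2}{4nW}\Big)\le\delta.\qquad∎$$

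## D Proof of Theorem 2

We first show that constraints which hold on a sample nearly hold on most coalitions.

**Lemma 4.** *Fix $f:2^N\to\mathbb R$ and $\eta,\beta\in(0,1]$. Draw $M\ge900\log(2n/\Delta)/(\eta\beta)^2$ coalitions independently from $\mathcal D$. With probability at least $1-\Delta$, every $\psi$ with $\|\psi\|_1\le3$ that satisfies $\psi(S)\ge f(S)$ on the sample has*
$$\Pr_{S\sim\mathcal D}[\psi(S)<f(S)-\eta]\le\beta.$$

*Proof.* Let $k=\lceil216/(\eta^2\beta)\rceil\le217/(\eta^2\beta)$. Let $G$ be the set of averages of $k$ vertices of the $\ell_1$ ball of radius $3$, with repetition, so that $|G|\le(2n)^k$. For $g\in G$, let $q(g)$ and $\hat q(g)$ be the probability and the sample frequency of the event $g(S)<f(S)-\eta/2$. Then
$$\mathbb E\exp(-M\hat q(g))\le(1-q(g)/2)^M\le\exp(-Mq(g)/2).$$
By Markov's inequality and a union bound, with probability at least $1-\Delta$,
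$$q(g)\le2\hat q(g)+\frac2M\log\frac{|G|}\Delta\le2\hat q(g)+\frac\beta2\qquad\text{for all }g\in G. \tag{6}$$

Fix such a sample and any $\psi$ as in the statement. Write $\psi$ as the mean of a distribution on the vertices, and let $g$ average $k$ independent draws from it. For each $S$, Chebyshev's inequality gives
$$\Pr_g[|g(S)-\psi(S)|\ge\eta/2]\le36/(k\eta^2)\le\beta/6.$$
On the sampled coalitions this yields $\mathbb E_g\hat q(g)\le\beta/6$. On $S\sim\mathcal D$, together with (6), it yields
$$\Pr_S[\psi(S)<f(S)-\eta]\le\mathbb E_gq(g)+\frac\beta6\le\frac\beta3+\frac\beta2+\frac\beta6=\beta.\qquad∎$$

We now prove the theorem. With probability at least $1-|J|\mu$, every $y_j$ is within $\varepsilon\sigma$ of $v(S_j)$. A solution of (2) is then feasible for (4) with $e=e^\star+\varepsilon\sigma$. Hence every solution $\psi$ of (4) satisfies $\psi(S_j)\ge y_j-e^\star-\varepsilon\sigma$ for all $j$.

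We apply Lemma 4 in one of two ways, chosen before sampling:

- If $\gamma\ge\sigma$, use all $M=m$ samples and $f=v-e^\star-2\varepsilon\sigma$.
- If $\gamma<\sigma$, use the $M=(1-\gamma)m$ clean samples and $f=v-e^\star-\varepsilon\sigma$.

The resulting tolerance is $2\varepsilon\sigma+\eta$ in the first case and $\varepsilon\sigma+\eta$ in the second. It remains to choose $\eta$ and $\beta$ with $M\eta^2\beta^2\ge m_0\varepsilon^2\delta^2/4$.

**Part (a).** Take $\beta=\delta+\gamma\sigma$. We may assume $\beta<1$, since otherwise the claim is trivial. Put $t=1-\min(\gamma,\sigma)$. Then $t\ge1-\sqrt{\gamma\sigma}\ge(1-\gamma\sigma)/2$, so
$$2t\beta\ge(1-\gamma\sigma)\beta=\delta+\gamma\sigma(1-\beta)\ge\delta.$$
Take $\eta=t\varepsilon$ in the first case and $\eta=\varepsilon$ in the second. In both cases the tolerance is $\varepsilon(1+\sigma)$, and $M\eta^2\beta^2\ge m\varepsilon^2t^2\beta^2\ge m_0\varepsilon^2\delta^2/4$.

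**Part (b).** Take $\beta=\delta$. In the first case, $\eta=\varepsilon(1-\sigma)^2$ gives tolerance $\varepsilon(1+\sigma^2)\le\varepsilon(1+\gamma\sigma)$. In the second, $\eta=\varepsilon(1-\sigma)$ gives tolerance $\varepsilon$. In both cases $M\eta^2\ge m\varepsilon^2(1-\sigma)^4\ge m_0\varepsilon^2$. ∎
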